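# The Round Complexity of Nonsmooth Convex Learning in Networks with Unevenly Placed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that sample from a common distribution can save communication by using their own data as a preconditioner. The usual explanation is that their Hessians are similar, which says nothing about nonsmooth losses.

This paper studies Lipschitz convex losses on an arbitrary network with arbitrary local sample sizes. Let $M(v,r)$ count the samples at distance less than $r$ from agent $v$. We show that, in high dimension, $T$ communication rounds are worth
$$N_T=\max_v\min_{1\le r\le T}(T/r)^2M(v,r)$$
centralized samples. A new algorithm, Nested-DANE, attains excess risk $O(N_T^{-1/2})$ with one vector per message and a subpolynomial overhead in rounds. No randomized black-box protocol improves on this risk in $T$ rounds by more than the logarithm of the diameter, even with unbounded messages.

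With a server and $N$ samples in total, the centralized rate therefore takes $\sqrt{N/m_\star}$ rounds up to logarithms, where $m_\star$ is the size of the *largest* local data set. For $n$ equal data sets we remove all logarithms on many networks: $\Theta(\sqrt n)$ rounds are necessary and sufficient on complete graphs, expanders and three-dimensional tori alike.

## 1 Introduction

Training data are often spread over a network whose agents can talk only to their neighbors. The local data sets may differ greatly in size, as when a data center works with many small devices. If all $N$ samples were in one place, an $L$-Lipschitz convex loss could be learned over a ball of radius $R$ with excess risk $O(LR/\sqrt N)$. A basic problem is to find how much communication this centralized rate requires [SS14].

Two regimes have developed separately. For *smooth* losses, methods such as DANE [SSZ14] exploit the similarity of local Hessians, and need fewer rounds as the local data sets grow. For *nonsmooth* losses, the optimal methods for unrelated local functions need on the order of $LR/\varepsilon$ rounds to reach accuracy $\varepsilon$ [LLZ20, SBB+18]. At the centralized accuracy this is $\sqrt N$ rounds.

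Arjevani and Shamir [AS15] left open the treatment of related nonsmooth functions. Their motivating case, independently sampled data, is difficult because there are no Hessians to compare, and empirical risks do not converge uniformly in high dimension [SSSS10, Fel16]. We address the following question.

> Given a network and the number of i.i.d. samples at each agent, what excess risk can be reached in $T$ rounds for Lipschitz convex losses?

### 1.1 Our Contributions

Let $M(v,r)$ be the number of samples held at graph distance less than $r$ from agent $v$. The answer is governed by the *effective sample size*
$$N_T=\max_{v}\ \min_{r\in\{1,\dots,T\}}\ \Big(\frac Tr\Big)^2M(v,r).\tag{1}$$
Agent $v$ can consult data at distance $r$ about $T/r$ times. Acceleration squares this number, and preconditioning with the closer data multiplies it by $M(v,r)$.

**Algorithmic developments.** Nested-DANE smooths each sample loss and builds a hierarchy of subsamples around one agent. Each subsample preconditions a larger and more distant one. The scarce nearby samples are reused throughout, and no similarity of Hessians or subgradients is assumed. For equal data sets we give a second method, Phased-Consensus, whose guarantees do not depend on the dimension.

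**Performance analysis.** Theorem 1 shows that Nested-DANE reaches risk $O(LR/\sqrt{N_T})$. For any fixed $c>0$ it uses $T\Delta^c$ rounds times a polylogarithm, where $\Delta$ is the diameter. Theorem 2 gives the lower bound $\Omega(LR/(\sqrt{N_T}\log 2\Delta))$ for $T$ rounds. Theorem 3 closes all gaps on a broad class of balanced networks.

| Network | Data | Rounds for the centralized rate |
|---|---|---|
| Star, or any polylogarithmic diameter | arbitrary, largest set $m_\star$ | $\widetilde\Theta(\sqrt{N/m_\star})$ |
| Star, complete graph, regular expander, hypercube, torus of fixed dimension $\ge3$ | $n$ equal sets | $\Theta(\sqrt n)$ |
| Two-dimensional torus | $n$ equal sets | $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ |
| Baseline [SBB+18], gossip eigengap $\gamma$ | unrelated functions | $O(\sqrt{N/\gamma})$ |

*Table 1: Consequences of our results in high dimension. The baseline is for optimization error $LR/\sqrt N$. The tilde hides polylogarithms, including in the dimension.*

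For example, suppose a server holds $N^{2/3}$ samples and every other agent holds one. Then about $N^{1/6}$ rounds are necessary and sufficient, although the server has a vanishing share of the data.

### 1.2 Related Work

For unrelated nonsmooth functions, the $1/\varepsilon$ round complexity is established in [AS15, LLZ20, SBB+18]. Zhang and Jaillet [ZJ25] obtain bounds linear in the discrepancy between local subgradients. In high dimension, i.i.d. sampling does not make that discrepancy uniformly small. Parallel methods have query depth $\widetilde O(d^{1/3}\varepsilon^{-2/3})$ [CJJ+23], which is polynomial in the dimension $d$. Near-optimal decentralized methods for smooth stochastic problems appear in [KAK26].

The closest work is that of Lee, Lin, Ma and Yang [LLMY17]. For smooth finite sums with condition number $\kappa$, split at random into parts of size $m$ around a server, they obtain $\widetilde O(1+\sqrt{\kappa/m})$ rounds. They also prove a lower bound for a restricted class of first-order methods. Applied to smoothed losses, their upper bound points to $\sqrt n$ rounds, up to logarithms, in the balanced server case; see also [WWS17]. Their method consumes a fresh batch at each stage, and they do not treat general networks or uneven data. Preconditioning with one fixed server sample is analyzed in [HXB+20] through Hessian concentration.

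We use several known techniques.

- The corrected local subproblem is from DANE [SSZ14].
- Li, Cen, Chen and Chi [LCCC20] analyze a corrected local solver by absorbing the correction into a linear tilt of the finite sum. The same observation lets our subproblems be nested.
- The outer loop is the accelerated proximal point method [Gül92, LMH15], and the recursion follows the pattern of recursive preconditioning [ST14].
- Adding noise to accurate solutions so that samples can be reused is due to Jin, Karmarkar, Sidford and Wang [JKSW25].
- Our placement of samples extends the sampling device of [LLMY17].
- We also use stability [SSSS10], phased localization [FKT20], and the smoothing and random rotation techniques of [WS16].

**Paper organization and notations.** Section 2 sets up the problem. Section 3 presents Nested-DANE, its guarantee and the lower bound. Section 4 treats balanced data, and Section 5 concludes. Proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm and $[q]=\{1,\dots,q\}$.

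## 2 Problem Formulation and Preliminaries

### 2.1 Network-Distributed Learning

The network is a connected undirected graph with $n\ge2$ agents and diameter $\Delta$. Agent $j$ holds $m_j\ge0$ samples. Put $N=\sum_jm_j\ge1$ and $m_\star=\max_jm_j$. All samples are drawn independently from one unknown distribution.

Each loss $\ell(\cdot;z)$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $F(x)=\mathbb E\,\ell(x;z)$ is finite. Let $\mathcal X$ be the ball of radius $R$ about the origin. The *excess risk* of an output $\hat x\in\mathcal X$ is $\mathbb EF(\hat x)-\min_{\mathcal X}F$.

An agent accesses its samples only through a local oracle. It chooses weights $\alpha_i\ge0$ for its own samples, a point $y$, and a domain $\mathcal Y\in\{\mathbb R^d,\mathcal X\}$. The oracle returns
$$x=\arg\min_{u\in\mathcal Y}\Big\{\sum_i\alpha_i\ell(u;z_i)+\tfrac12\|u-y\|^2\Big\},\tag{2}$$
together with the values and subdifferentials of the agent's losses at $x$. Taking $\alpha=0$ and $\mathcal Y=\mathbb R^d$ gives an ordinary first-order query.

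A *$T$-round protocol* has computation phases $0,\dots,T$. In each phase, each agent makes at most $P$ adaptive oracle calls, where $P$ is any finite number. Between phases, neighbors exchange arbitrary messages. The agents share randomness and know the graph, the sample sizes, $L$ and $R$. One agent, chosen in advance by the protocol, outputs $\hat x$. Informing all the others takes at most $\Delta$ more rounds.

Our algorithms send only one vector in $\mathbb R^d$ per message. In the algorithms and proofs we rescale so that $L=R=1$.

### 2.2 Preliminaries

**Smoothing.** The Moreau envelope
$$\phi(x;z)=\min_u\{\ell(u;z)+\tfrac\beta2\|u-x\|^2\}$$
is convex, $1$-Lipschitz and $\beta$-smooth. It satisfies $\phi\le\ell\le\phi+1/(2\beta)$, and its gradient costs one oracle call. We also use that any nonnegative $\beta$-smooth function $g$ on $\mathbb R^d$ satisfies
$$\|\nabla g\|^2\le2\beta g,\qquad \sqrt g\ \text{ is }\sqrt{\beta/2}\text{-Lipschitz}.\tag{3}$$

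**Acceleration.** Consider a convex $\beta$-smooth function plus a closed convex function, with minimizer $x^*$. After $t$ steps from $x_0$, FISTA has objective gap at most $2\beta\|x_0-x^*\|^2/(t+1)^2$ [BT09, Theorem 4.4]. If the sum is $\mu$-strongly convex, call $\lceil\sqrt{8\beta/\mu}\rceil$ steps an *epoch*. An epoch leaves a gap of at most $\frac\mu4\|x_0-x^*\|^2$, and so halves the squared distance to $x^*$.

Next let $g$ be $\rho$-smooth and $(\rho/\kappa)$-strongly convex, with minimizer $x^*$. Nesterov's step from a pair $(x,x^-)$ is
$$y=x+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(x-x^-),\qquad x^+=y-\nabla g(y)/\rho .$$
Define $V(x,x^-)=g(x)-g(x^*)+\frac{\rho}{2\kappa}\|x^-+\sqrt\kappa(x-x^-)-x^*\|^2$. The standard potential inequality (see, e.g., [BG19]) states that for every pair,
$$V(x^+,x)\le(1-\kappa^{-1/2})\,V(x,x^-).\tag{4}$$

## 3 Nested-DANE: Algorithm and Convergence

### 3.1 The DANE Step

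Let $\phi_1,\phi_2,\dots$ be convex and $\beta$-smooth. For a list $A$ of indices, possibly with repetitions, let $f_A$ be the average of the listed functions. Define
$$x^*(A,\mu,b)=\arg\min_{x\in\mathcal X}\Big\{f_A(x)+\frac\mu2\|x\|^2-\langle b,x\rangle\Big\}.\tag{5}$$
Given an estimate $u$ of this point and a shorter list $B$, the DANE step is
$$u^+=x^*\big(B,\ \mu,\ b-\nabla f_A(u)+\nabla f_B(u)\big).\tag{6}$$
It needs one gradient of $f_A$, and it is again a problem of the form (5). If $B$ is a fresh random sublist of length $40\beta/\mu$, the step contracts the error in expectation (Lemma 2 in Appendix A).

### 3.2 Algorithm Development

Our algorithm combines three ingredients.

- **Nesting.** A short list can solve only strongly regularized problems. An accelerated proximal loop reduces a weakly regularized problem to a sequence of these, and (6) passes each of them to shorter lists.
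- **Placement.** The shortest lists are consulted most often. Since the samples are i.i.d., we may draw all the lists first and then assign the most frequently used indices to the closest samples.
- **Reuse.** The lists are not fresh after the first proximal iteration. We therefore solve each proximal problem very accurately and add a little noise. The next problem is then almost independent of the lists that solved the previous one.

Fix sizes $s_0\ge\dots\ge s_K\ge1$ and a branching number $J$. Build a tree of depth $K$ whose root is the list $(1,\dots,s_0)$. Each list at depth $k<K$ has $J$ children. Each child consists of $s_{k+1}$ entries of its parent, taken at independent uniform positions.

Let $I_k$ be the set of indices occurring at depth $k$. Then
$$I_0\supseteq\dots\supseteq I_K,\qquad |I_k|\le\min\{s_0,J^ks_k\}.$$
Let $v$ attain the maximum in (1), and order the samples by their distance from $v$. Give the first samples the labels in $I_K$, the next those in $I_{K-1}\setminus I_K$, and so on. Let $\phi_i$ be the Moreau envelope of the loss with label $i$.

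Agent $v$ outputs $\mathrm{Solve}_0(\text{root},0)$. It obtains each required gradient, or difference of gradients, by broadcasting the query point down a shortest-path tree and summing the replies on the way back.

> **Algorithm 1: Nested-DANE, procedure $\mathrm{Solve}_k(A,b)$**
>
> 1. If $k=K$, run $J$ FISTA epochs from $0$ on problem (5) with $\mu=\mu_K$, and return the result.
> 2. Otherwise let $B_1,\dots,B_J$ be the children of $A$, and set $x_0=x_{-1}=0$.
> 3. For $t=1,\dots,q_k$:
>    - Set $y=x_{t-1}+\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}(x_{t-1}-x_{t-2})$, $\ b'=b+(\mu_{k+1}-\mu_k)y$, and $u_0=0$.
>    - For $i=1,\dots,J$, set $u_i=\mathrm{Solve}_{k+1}\big(B_i,\ b'-\nabla f_A(u_{i-1})+\nabla f_{B_i}(u_{i-1})\big)$.
>    - Set $x_t=u_J+\zeta$, with $\zeta$ drawn afresh and uniformly from the ball of radius $\eta_k$.
> 4. Return the projection of $x_{q_k}$ onto $\mathcal X$.

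### 3.3 Key Parameters

Put $\iota=\lceil\log_2(8nNd)\rceil\ge4$. Given integers $T\ge1$ and $h\in[\iota]$, set
$$K=h+1,\qquad J=40\iota^3,\qquad D=\min\{\Delta,T\},\qquad a=J^2D^{2/h},$$
$$s_0=\lfloor N_T\rfloor,\qquad s_k=\max\big\{1,\lfloor s_0(D/T)^2a^{1-k}\rfloor\big\}\quad(1\le k\le K).$$
The remaining parameters are
$$\beta=\sqrt{s_0},\qquad \mu_k=\frac{40\beta}{s_k},\qquad \kappa_k=\frac{s_k}{s_{k+1}},\qquad q_k=\lceil2J\sqrt{\kappa_k}\rceil,$$
$$p_k=2^{-10\iota(k+1)},\qquad \delta_k=p_0p_1\cdots p_k,\qquad \eta_k=\frac{\delta_k}{6N}.$$

Directly from (1), we have $N_T\ge m_\star\ge1$ and
$$\min\{N,(T/\Delta)^2m_\star\}\le N_T\le\min\{N,T^2m_\star\}.\tag{7}$$
With $m$ samples per agent, $N_T\asymp m\min\{T,n\}$ on a path. On a torus of fixed dimension at least two, $N_T\asymp m\min\{T^2,n\}$.

### 3.4 Theoretical Guarantees of Nested-DANE

**Theorem 1 (any network, any sample sizes).** *There is an absolute constant $C$ such that, for all $T\ge1$ and $h\in[\iota]$, Nested-DANE has excess risk at most*
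$$30\,LR/\sqrt{N_T}.$$
*It uses at most $T\Delta^{1/h}\iota^{Ch}$ rounds and $N^{3/2}\iota^{Ch}$ oracle calls.*

The proof is in Appendix A. The choice $h=\max\{1,\lceil\sqrt{\log\Delta/\log\iota}\,\rceil\}$ gives
$$T\cdot\iota^{O(1)}\exp\big(O(\sqrt{\log\Delta\,\log\iota})\big)$$
rounds. We have not optimized the powers of $\iota$.

### 3.5 A Lower Bound for All Protocols

**Theorem 2.** *Fix the network, the sample sizes, $T\ge1$ and $P\ge1$. Suppose $d\ge(2NT)^{C'}\log(nP)$ for a sufficiently large absolute constant $C'$. For every randomized $T$-round protocol, there is a learning problem on which its excess risk is at least*
$$LR\cdot\max\left\{\frac1{68\,T\sqrt{m_\star}},\ \ \frac1{68\sqrt N},\ \ \frac1{136\,(2+\log_2\Delta)\sqrt{N_T}}\right\}.$$

The proof is in Appendix B. Each hard loss is essentially the distance to a polytope. Its vertices describe the possible states of knowledge of an agent holding that sample. The construction limits progress for *every* realization of the samples, so no agent can advance quickly through a lucky draw.

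When $d$ is a sufficiently large polynomial in $n$, $N$ and $T$, both theorems apply and $\iota=O(\log(nNT))$.

**Corollary 1 (only the largest data set matters).** *On a star, or on any network of polylogarithmic diameter, excess risk $O(LR/\sqrt N)$ is attainable in $\sqrt{N/m_\star}\cdot\iota^{O(1)}$ rounds. In high dimension it requires $\Omega(\sqrt{N/m_\star})$ rounds.*

For the upper bound, take $h=1$ and $T=\lceil\Delta\sqrt{N/m_\star}\rceil$, so that $N_T=N$ by (7). The lower bound is the first term in Theorem 2.

**Remark 1.** Theorem 2 concerns worst-case losses under the oracle (2). Some such restriction is needed when messages are unbounded, since agents could otherwise transmit their data. The theorem does not exclude faster methods for particular losses or in low dimension.

## 4 Sharpening the Rate for Balanced Data

Suppose every agent holds $m$ samples, and let $F_j$ be the empirical risk of agent $j$. Choose edge weights $w_{ij}\ge0$ that sum to one and whose support connects all agents. Put
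$$\pi_j=\tfrac12\sum_iw_{ij},\qquad \mathcal E(x)=\sum_{\{i,j\}}w_{ij}\|x_i-x_j\|^2 .$$
Let $H$ be the largest effective resistance between two agents. Equivalently, $H$ is the least constant such that $\|x_i-x_j\|^2\le H\mathcal E(x)$ for all $i$, $j$ and $x$. It equals half the largest commute time of the associated random walk.

> **Algorithm 2: Phased-Consensus**
>
> 1. Let $k_0=\lfloor\log_2(n+1)\rfloor-1$. Choose disjoint groups of agents $V_0,\dots,V_{k_0}$ with $|V_k|=2^{k_0-k}$. Set $\varepsilon=(2^{k_0}m)^{-1/2}$, $\nu_k=16^k\varepsilon$, $\lambda_k=4^k\varepsilon H$ and $c_0=0$.
> 2. For $k=0,\dots,k_0-1$, start from $(c_k,\dots,c_k)$ and run $7k+8$ FISTA epochs, in the norm $\|x\|_\pi^2=\sum_j\pi_j\|x_j\|^2$, on
> $$\min_{x\in\mathcal X^n}\ \frac1{|V_k|}\sum_{j\in V_k}F_j(x_j)+\frac{\lambda_k}2\mathcal E(x)+\frac{\nu_k}2\sum_j\pi_j\|x_j-c_k\|^2.\tag{8}$$
> Let $c_{k+1}$ be the average of the resulting $x_j$ over $j\in V_k$, and broadcast it.
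> 3. The single agent $j\in V_{k_0}$ outputs $\arg\min_{x\in\mathcal X}\{F_j(x)+\frac{\nu_{k_0}}2\|x-c_{k_0}\|^2\}$.

The two quadratic terms form the smooth part of (8). Each FISTA step thus takes one exchange between neighbors and one oracle call per agent.

**Theorem 3.** *In every dimension, Phased-Consensus has excess risk at most $18LR/\sqrt{nm}$ and uses $O(\sqrt H+\Delta\log n)$ rounds.*

The proof is in Appendix C. Uniform weights give $H=O(n)$ on stars, complete graphs, regular expanders, hypercubes and tori of fixed dimension at least three. They give $H=O(n\log n)$ on the two-dimensional torus. These are standard commute-time estimates; see [LP17].

**Corollary 2.** *Consider balanced data in high dimension.*

*(a) If $H=O(n)$ and $\Delta=O(\sqrt n/\log n)$, the centralized rate takes $\Theta(\sqrt n)$ rounds, for every $m$.*

*(b) On a star or a complete graph, the minimax excess risk after $T\ge1$ rounds is*
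$$\Theta\Big(\frac{LR}{T\sqrt m}+\frac{LR}{\sqrt{nm}}\Big).$$

Both lower bounds follow from Theorem 2. For the upper bound in (b), apply Theorem 3 to a substar with $\Theta(\min\{n,T^2\})$ agents. When $T$ is below an absolute constant, use Step 3 at a single agent with $k_0=0$.

## 5 Conclusions

For nonsmooth convex learning, the value of $T$ communication rounds is governed by how fast the data accumulate around the best-placed agent. Quadratic growth is as good as full connectivity, and one large data set is nearly as useful as many. For balanced data on the networks of Corollary 2, the bounds match up to constants.

On general networks, a gap of $\Delta^{1/h}\iota^{O(h)}$ in rounds and $O(\log 2\Delta)$ in risk remains. We do not know whether the first factor can always be made polylogarithmic, or whether its dependence on $\log d$ is necessary.

## Appendix A. Proof of Theorem 1

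We use three lemmas. The first two are proved in Appendix D and the third in Appendix E.

**Lemma 1 (stability).** *Let $g(\cdot;\xi)$ be convex and differentiable, with mean $\bar g$, and let $\psi$ be $\mu$-strongly convex. Let $\xi_1,\dots,\xi_s,\xi'$ be i.i.d., and let $\hat x$ minimize $\frac1s\sum_ig(\cdot;\xi_i)+\psi$ over $\mathcal X$. Then for every $u\in\mathcal X$,*
$$\mathbb E[\bar g(\hat x)+\psi(\hat x)]\le\bar g(u)+\psi(u)+\frac2{\mu s}\,\mathbb E\|\nabla g(\hat x;\xi')\|^2 .$$

**Lemma 2 (one DANE step).** *Fix $A$, $b$ and $u\in\mathbb R^d$. Let $B$ consist of $s$ independent uniform entries of $A$, and let $\mu=40\beta/s$. With $x^*=x^*(A,\mu,b)$, define*
$$\Phi(x)=f_A(x)-f_A(x^*)-\langle\nabla f_A(x^*),x-x^*\rangle+\tfrac\mu2\|x-x^*\|^2 .$$
*Then the point (6) satisfies $\mathbb E\Phi(u^+)\le\Phi(u)/4$.*

**Lemma 3 (accuracy under reuse).** *Fix the functions $\phi_i$, a list $A$ of length $s_k$, and a vector $b$. Over the random subtree below $A$ and the added noise,*
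$$\Pr\big(\|\mathrm{Solve}_k(A,b)-x^*(A,\mu_k,b)\|>\delta_k\big)\le p_k .$$

**Step 1: bounding the risk.** Given the tree, the labeling is a fixed injection into the i.i.d. samples. Hence the labeled samples are i.i.d. and independent of the tree.

Apply Lemma 1 to $x^*(\text{root},\mu_0,0)$, with $g=\phi$ and $\psi=\frac{\mu_0}2\|\cdot\|^2$. Apply Lemma 3 conditionally on the labeled samples. Including the smoothing error, the excess risk is at most
$$\frac1{2\beta}+\frac{\mu_0}2+\frac2{\mu_0s_0}+\delta_0+2p_0\le\frac{21}{\sqrt{s_0}}\le\frac{30}{\sqrt{N_T}}.$$

**Step 2: bounding the distances.** Let $r_k$ be the largest distance from $v$ to a sample with label in $I_k$. By (1), $M(v,r)\ge s_0(r/T)^2$ for all $r\in[T]$. Taking $r=\lceil T\sqrt{|I_k|/s_0}\rceil\le T$ shows that $r_k\le r-1$. Therefore
$$r_0\le D,\qquad r_k<T\sqrt{J^ks_k/s_0}.\tag{9}$$
A gradient evaluation at depth $k$ costs $2r_k$ rounds and at most $N$ oracle calls. This includes the gradient of the child, whose indices all occur in the parent.

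**Step 3: counting rounds.** Put $s_{K+1}=1$. For $k<K$, a call at depth $k$ makes $q_kJ\le3J^2\sqrt{s_k/s_{k+1}}$ gradient evaluations and as many recursive calls. At depth $K$ the condition number is $1+s_K/40$, so a call makes at most $5J\sqrt{s_K}$ evaluations. The total number of evaluations at depth $k$ thus satisfies
$$W_k\le(3J^2)^{k+1}\sqrt{s_0/s_{k+1}} .$$
This gives the bound on oracle calls.

Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we have $s_0/s_1\le2(T/D)^2$, and $s_k/s_{k+1}\le2a$ for $1\le k<K$. By (9),
$$W_0r_0\le3\sqrt2J^2T,\qquad W_kr_k\le(3J^2)^{k+1}J^{k/2}\sqrt{2a}\;T\quad(1\le k<K).$$
If $s_K=1$, the second bound also holds for $k=K$. Otherwise
$$J^Ks_K\le J^{h+1}s_0(D/T)^2a^{-h}\le s_0/T^2,$$
and (9) forces $r_K=0$. Finally $\sqrt a\le J\Delta^{1/h}$, so $\sum_k2W_kr_k\le T\Delta^{1/h}\iota^{Ch}$. ∎

## Appendix B. Proof of Theorem 2

The following lemma, proved in Appendix F, allows each agent to be short of data at its own distance scale.

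**Lemma 4.** *Let $\mathcal R\subseteq[T]$, and let $Q_r\in[2,8N]$ be integers for $r\in\mathcal R$. Suppose that each agent $v$ with $m_v\ge1$ has some $r\in\mathcal R$ with $M(v,r)\le Q_r/2$. Put*
$$\Gamma=T\sum_{r\in\mathcal R}\frac{\sqrt{Q_r}}r .$$
*Under the dimension condition of Theorem 2, every $T$-round protocol has excess risk at least $1/(48\Gamma)$ on some problem.*

The choice $\mathcal R=\{1\}$, $Q_1=2m_\star$ gives the first term of Theorem 2. The choice $\mathcal R=\{T\}$, $Q_T=2N$ gives the second.

For the third term, put $b_r=4N_T(r/T)^2$. Take as candidate scales $T$ and the powers of two up to $\min\{\Delta,T\}$. Let $\mathcal R$ contain the candidates with $b_r\ge1$, and set $Q_r=2\lfloor b_r\rfloor$.

Let $m_v\ge1$. By (1), some $r'\in[T]$ has $M(v,r')\le N_T(r'/T)^2$.

- If $r'\le\Delta$, let $r$ be the largest power of two not exceeding $r'$. Then $M(v,r)\le M(v,r')\le b_r$.
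- If $r'>\Delta$, let $r=T$. Then $M(v,r)=N=M(v,r')\le b_r$.

In both cases $M(v,r)$ is a positive integer, so $r\in\mathcal R$ and $M(v,r)\le Q_r/2$. Lemma 4 applies with $\Gamma\le(2+\log_2\Delta)\sqrt{8N_T}$. ∎

## Appendix C. Proof of Theorem 3

Define $\|x\|_k^2=\lambda_k\mathcal E(x)+\nu_k\|x\|_\pi^2$. The objective (8) is $1$-strongly convex in this norm. Since $\sum_j\pi_j=1$, some block of $x$ has norm at most $\|x\|_\pi$. Hence $\|x_j\|\le\|x\|_\pi+\sqrt{H\mathcal E(x)}$ for all $j$, and Cauchy–Schwarz gives
$$\|x_j\|^2\le\gamma_k\|x\|_k^2,\qquad\gamma_k=\frac1{\nu_k}+\frac H{\lambda_k}\le\frac{2\cdot4^{-k}}\varepsilon.\tag{10}$$

**Step 1: risk of an exact phase.** Condition on the data of the earlier groups, which determine $c_k$. Let $x$ solve (8), and let $x'$ be the solution after one sample of an agent $j\in V_k$ is replaced. Strong convexity of both objectives gives
$$\|x-x'\|_k^2\le\frac{2\|x_j-x_j'\|}{|V_k|m}.$$
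By (10), $\|x_j-x'_j\|\le2\gamma_k/(|V_k|m)\le4\cdot2^{-k}\varepsilon$. Exchanging each sample with an independent copy then yields $\mathbb E[F(x_j)-F_j(x_j)]\le4\cdot2^{-k}\varepsilon$.

Let $\bar c_k$ be the average of $x_j$ over $V_k$. Compare $x$ with a constant vector $(u,\dots,u)$ in (8) and use Jensen's inequality. For any $u\in\mathcal X$ determined by the earlier groups,
$$\mathbb EF(\bar c_k)\le F(u)+\tfrac{\nu_k}2\|u-c_k\|^2+4\cdot2^{-k}\varepsilon.\tag{11}$$
The same argument, with $1/\nu_{k_0}$ in place of $\gamma_k$, proves (11) for the final output, which we denote by $\bar c_{k_0}$.

**Step 2: optimization error.** The initial squared distance in $\|\cdot\|_\pi$ is at most $4$. After $i$ epochs the objective gap is therefore at most $2^{1-i}\nu_k$. By (10), each block has squared error at most $2^{2-i}\gamma_k\nu_k\le2^{2k+3-i}$. With $i=7k+8$ we get $\|c_{k+1}-\bar c_k\|^2\le32^{-(k+1)}$.

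Apply (11) with $u$ a minimizer of $F$ for $k=0$, and with $u=\bar c_{k-1}$ afterwards. The excess risk is at most
$$\sum_k\big(\tfrac12+4\big)2^{-k}\varepsilon\le9\varepsilon\le18/\sqrt{nm}.$$

**Step 3: counting rounds.** Since $\mathcal E(x)\le4\|x\|_\pi^2$, the condition number in phase $k$ is at most $1+4H/4^k$. Averaging and broadcasting take $2\Delta$ rounds per phase. The total is
$$O\Big(\sum_{k<k_0}\big[(k+1)(1+2^{-k}\sqrt H)+\Delta\big]\Big)=O(\sqrt H+\log^2n+\Delta\log n).$$
Some agent has weighted degree at most $2/n$, so $H\ge n/2$. This absorbs the term $\log^2n$. ∎

## Appendix D. Proofs of Lemmas 1 and 2

### D.1 Stability

Let $\hat x'$ be the minimizer after $\xi_1$ is replaced by $\xi'$. Strong convexity of both objectives gives
$$\mu s\|\hat x-\hat x'\|^2\le\big[g(\hat x;\xi')-g(\hat x';\xi')\big]+\big[g(\hat x';\xi_1)-g(\hat x;\xi_1)\big].$$
By exchangeability, each bracket has expectation
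$$\theta=\mathbb E\Big[\bar g(\hat x)-\frac1s\sum_ig(\hat x;\xi_i)\Big].$$
Put $G^2=\mathbb E\|\nabla g(\hat x;\xi')\|^2$. Convexity and Cauchy–Schwarz give
$$\theta\le\mathbb E\langle\nabla g(\hat x;\xi'),\hat x-\hat x'\rangle\le G\sqrt{2\theta/(\mu s)}.$$
Thus $\theta\le2G^2/(\mu s)$. Comparing the empirical objective at $\hat x$ and at $u$ finishes the proof. ∎

### D.2 Contraction

Let $D_i(x)=\phi_i(x)-\phi_i(x^*)-\langle\nabla\phi_i(x^*),x-x^*\rangle$, and let $D_A$ be its average over $A$. Put $e_i=\nabla D_i(u)-\nabla D_A(u)$. For a uniform entry $i$ of $A$ we have $\mathbb Ee_i=0$, and (3) gives $\mathbb E\|e_i\|^2\le2\beta D_A(u)$.

Up to a constant, the objective defining $u^+$ is $\frac1s\sum_{i\in B}g(x;i)+\psi(x)$, where
$$g(x;i)=D_i(x)-\langle e_i,x-x^*\rangle,\qquad\psi(x)=\tfrac\mu2\|x\|^2+\langle\nabla f_A(x^*)-b,x\rangle .$$
Here $\bar g=D_A$. By first-order optimality, $x^*$ minimizes $\psi$ over $\mathcal X$, so $\psi(x)-\psi(x^*)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal X$. Lemma 1 with comparison point $x^*$, followed by (3), gives
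$$\mathbb E\Phi(u^+)\le\frac2{\mu s}\big(4\beta\,\mathbb ED_A(u^+)+4\beta D_A(u)\big)\le\frac15\big(\mathbb E\Phi(u^+)+\Phi(u)\big).$$
Rearranging proves the lemma. ∎

## Appendix E. Proof of Lemma 3

Since $K+2\le2\iota$, $Nd\le2^{\iota-4}$ and $\iota\le2^{\iota-1}$, the parameters satisfy
$$2^{-J}\le\delta_K^2\le\delta_k^2,\qquad75J^2dN^3\le2^{10\iota}.\tag{12}$$
We use downward induction on $k$. For $k=K$, the squared distance after $J$ epochs is at most $2^{-J}\le\delta_K^2$.

Now let $k<K$. Abbreviate $\mu=\mu_{k+1}$, $\delta=\delta_{k+1}$, $\kappa=\kappa_k$, $\eta=\eta_k$ and $q=q_k$. Note that $\kappa\le N$ and $q\le3JN$.

### E.1 The inner loop on a fixed input

Fix $b'$. Let $x'=x^*(A,\mu,b')$, and let $\Phi$ be the corresponding potential from Lemma 2. Let $E_i$ be the event that each of the first $i$ recursive calls is within $\delta$ of its exact solution.

The point $u_{i-1}$ depends only on the first $i-1$ children, their subtrees and the noise in those calls. Given these, $B_i$ is a fresh sample from $A$. Given $B_i$ as well, the induction hypothesis applies to call $i$. Hence $\Pr(E_J^c)\le Jp_{k+1}$.

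By (3), moving a point by at most $\delta$ changes its potential from $\Phi$ to at most $2\Phi+(\beta+\mu)\delta^2$. Lemma 2 therefore gives
$$\mathbb E[\Phi(u_i)\mathbf 1_{E_i}]\le\tfrac12\mathbb E[\Phi(u_{i-1})\mathbf 1_{E_{i-1}}]+(\beta+\mu)\delta^2 .$$
We have $\Phi(0)\le(\beta+\mu)/2$ and $1+\beta/\mu\le2N$. Thus
$$\mathbb E\big[\|u_J-x'\|^2\mathbf 1_{E_J}\big]\le(1+\beta/\mu)(2^{-J}+4\delta^2)\le10N\delta^2.\tag{13}$$

### E.2 Removing the dependence on the subtree

Define the *ideal run* by replacing $u_J$ with $x^*(A,\mu,b')$ in each outer iteration, keeping the added noise. Its law does not depend on the subtree $\mathcal T$ below $A$.

Given $\mathcal T$, both runs are Markov chains in the pair $(x_t,x_{t-1})$. Let $e(\mathcal T,b')$ be the total variation distance between their transition laws at input $b'$.

Two balls of radius $\eta$ whose centers are $\sigma\le\eta$ apart share a ball of radius $\eta-\sigma$. Their uniform laws therefore differ by at most $d\sigma/\eta$ in total variation, and this bound is trivial for $\sigma>\eta$. By convexity of total variation and (13), for each fixed $b'$,
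$$\mathbb E_{\mathcal T}\,e(\mathcal T,b')\le Jp_{k+1}+4dN\delta/\eta\le25JdN^2p_{k+1}.$$

Switch the transitions from ideal to actual one at a time, starting with the last. This bounds the distance between the two path laws, given $\mathcal T$, by $\sum_t\mathbb E\,e(\mathcal T,b'_t)$, where the inputs $b'_t$ come from the *ideal* run. Those inputs are independent of $\mathcal T$. Averaging over $\mathcal T$ and using (12), the distance between the path laws is at most
$$25qJdN^2p_{k+1}\le2^{10\iota}p_{k+1}=p_k.\tag{14}$$

### E.3 Convergence of the ideal run

Let $x^*=x^*(A,\mu_k,b)$. If $\kappa=1$, each ideal iterate is within $\eta\le\delta_k$ of $x^*$.

Otherwise put $\rho=\mu_{k+1}-\mu_k$. Let $g$ be the Moreau envelope, with parameter $\rho$, of the constrained objective defining $x^*$. It has minimizer $x^*$ and is $\rho$-smooth. It is strongly convex with modulus $\rho\mu_k/(\rho+\mu_k)=\rho/\kappa$. Moreover,
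$$y-\nabla g(y)/\rho=x^*(A,\mu,b+\rho y).$$
The ideal run is thus Nesterov's method on $g$, with each new iterate perturbed by at most $\eta$.

The potential $V$ in (4) is nonnegative and $2\rho$-smooth in its first argument. Write $V_t=V(x_t,x_{t-1})$. By (3) and (4),
$$\sqrt{V_t}\le\Big(1-\frac1{2\sqrt\kappa}\Big)\sqrt{V_{t-1}}+\eta\sqrt\rho,\qquad V_0\le\rho .$$
Strong convexity gives $\|x_q-x^*\|^2\le2\kappa V_q/\rho$. Hence, using (12),
$$\|x_q-x^*\|\le\sqrt{2\kappa}\,e^{-q/(2\sqrt\kappa)}+3\kappa\eta\le\sqrt{2N}\,e^{-J}+\delta_k/2\le\delta_k .$$
Projection onto $\mathcal X$ does not increase this distance. The ideal run always succeeds, so by (14) the actual run fails with probability at most $p_k$. ∎

## Appendix F. Proof of Lemma 4

### F.1 The losses

Use the coordinate set
$$I=\{\star\}\cup\{(r,\omega,t):r\in\mathcal R,\ \omega\in[Q_r],\ t\in[2T]\}.$$
Define $y^*\in\mathbb R^I$ by $y^*_\star=1/\sqrt2$ and $y^*_{r,\omega,t}=a_r$, where $a_r^2=1/(4\Gamma r\sqrt{Q_r})$. Then $\|y^*\|=1$. For $S\subseteq I$, let $\Pi_S$ set the coordinates outside $S$ to zero.

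A sample is $z=(z_r)_{r\in\mathcal R}$, with each $z_r$ independent and uniform on $[Q_r]$. For $\tau\in\{0,\dots,T\}$ and integers $g(r,\omega)\in\{0,\dots,r\}$, put
$$S(\tau,g)=\{(r,\omega,t):t\le\tau+g(r,\omega)\}.$$
Call this set *$z$-admissible* if

1. $g(r,z_r)=r$ for every $r\in\mathcal R$, and
2. for some $r\in\mathcal R$, at least half of the values $g(r,\cdot)$ are zero.

The full set $I$ is also declared $z$-admissible.

The $z$-admissible sets are closed under intersection. Indeed, for $\tau\le\tau'$,
$$S(\tau,g)\cap S(\tau',g')=S\big(\tau,\min\{g,\ \tau'-\tau+g'\}\big),$$
and this minimum retains both properties. Define
$$\mathcal C_z=\operatorname{conv}\{\Pi_Sy^*:S\text{ is }z\text{-admissible}\}.$$
Closure under intersection gives
$$\Pi_S\mathcal C_z\subseteq\mathcal C_z\quad\text{for every }z\text{-admissible }S.\tag{15}$$

Let $U$ have orthonormal columns $u_i\in\mathbb R^d$, $i\in I$. With $\delta=1/(48\Gamma\sqrt{|I|})$, set
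$$\ell(x;z)=\tfrac12\operatorname{dist}\big(U^\top x,\ \mathcal C_z+\delta(1+\|x\|)[-1,1]^I\big).$$
The function $(y,\sigma)\mapsto\operatorname{dist}(y,\mathcal C_z+\sigma[-1,1]^I)$ is jointly convex for $\sigma\ge0$ and nonincreasing in $\sigma$. It is $1$-Lipschitz in $y$ and $\sqrt{|I|}$-Lipschitz in $\sigma$. Hence $\ell$ is convex and $1$-Lipschitz. It is nonnegative and vanishes at $Uy^*\in\mathcal X$, so $\min_{\mathcal X}F=0$.

### F.2 Small risk requires the direction $u_\star$

Consider the linear functional
$$\Lambda_z(y)=\frac{y_\star}{\sqrt2}+\sum_{r\in\mathcal R}\frac1{ra_r}\sum_{t=1}^{2T}\Big(y_{r,z_r,t}-\frac1{Q_r}\sum_\omega y_{r,\omega,t}\Big).$$
At $y^*$ it equals $1/2$. At $\Pi_{S(\tau,g)}y^*$, for a $z$-admissible set, it equals
$$\sum_r\Big(1-\frac1{rQ_r}\sum_\omega g(r,\omega)\Big)\ge\frac12,$$
because every term is nonnegative and one is at least $1/2$. Thus $\Lambda_z\ge1/2$ on $\mathcal C_z$. Also, since $\Gamma\ge1$,
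$$\|\Lambda_z\|^2\le\frac12+\sum_r\frac{2T}{r^2a_r^2}=\frac12+8\Gamma^2\le9\Gamma^2 .$$
It follows that $\operatorname{dist}(y,\mathcal C_z)\ge(\frac12-\Lambda_z(y))/(3\Gamma)$.

For every fixed $y$ we have $\mathbb E_z\Lambda_z(y)=y_\star/\sqrt2$. So every $x\in\mathcal X$ with $|\langle u_\star,x\rangle|\le2\delta$ satisfies
$$F(x)\ge\frac12\Big(\frac{1/2-\sqrt2\,\delta}{3\Gamma}-2\delta\sqrt{|I|}\Big)\ge\frac1{24\Gamma}.\tag{16}$$

### F.3 What an agent can discover

For a $z$-admissible set $S$, define the convex function
$$\ell_S(x;z)=\tfrac12\operatorname{dist}\big(\Pi_SU^\top x,\ \Pi_S\mathcal C_z+\delta(1+\|x\|)\Pi_S[-1,1]^I\big).$$
It involves only the columns $u_i$ with $i\in S$. We claim that $\ell=\ell_S$ on the open set
$$O_S=\{x:|\langle u_i,x\rangle|<\delta(1+\|x\|)\text{ for all }i\notin S\}.$$
Projecting by $\Pi_S$ shows that $\ell_S\le\ell$. Conversely, take a nearest point in the definition of $\ell_S$, and fill its coordinates outside $S$ with those of $U^\top x$. For $x\in O_S$, (15) places the resulting point in $\mathcal C_z+\delta(1+\|x\|)[-1,1]^I$. This proves the claim.

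Now fix all the samples and the protocol's randomness. For each agent $v$, let
$$g_v(r,\omega)=\max\big\{0,\ r-\operatorname{dist}(v,\{\text{agents holding a sample with }z_r=\omega\})\big\},$$
where the distance to the empty set is infinite. Put $S_{v,\tau}=S(\tau,g_v)$. These sets have three properties.

- $S_{v,\tau}$ is $z$-admissible for every sample $z$ held by $v$. The first condition is immediate. For the second, at most $M(v,r)$ values $g_v(r,\cdot)$ are positive, and $M(v,r)\le Q_r/2$ for some $r$.
- $S_{v',\tau}\subseteq S_{v,\tau+1}$ whenever $v'$ is $v$ or a neighbor of $v$, since $|g_{v'}-g_v|\le1$.
- No $S_{v,\tau}$ contains $\star$.

Draw $U$ uniformly at random. Consider a *surrogate run* in which the oracle of agent $v$ uses $\ell_{S_{v,\tau}}$ during phase $\tau$. By the second property and induction, everything $v$ sees or computes through phase $\tau$ is a function of $(u_i)_{i\in S_{v,\tau}}$.

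Let $x$ be an oracle point or the output produced by $v$ in that phase. Given those columns, each other column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-|I|$. Hence
$$\Pr\big(|\langle u_i,x\rangle|\ge\delta(1+\|x\|)\big)\le2e^{-(d-|I|)\delta^2/2}.$$
There are at most $n(T+1)P+1$ such points, and $|I|$ and $1/\delta$ are polynomial in $N$ and $T$. Under the dimension condition, a union bound shows that with probability at least $1/2$ every such point lies in its set $O_{S_{v,\tau}}$.

On this event, the true and surrogate losses agree near each oracle point. That point is then a local minimizer of the true problem (2), and hence its unique minimizer. The returned values and subdifferentials agree as well. By induction the true and surrogate runs coincide.

By the third property, the output then satisfies $|\langle u_\star,\hat x\rangle|\le2\delta$. By (16) and $F\ge0$, the excess risk averaged over $U$ is at least $1/(48\Gamma)$. Some fixed $U$ therefore gives at least this excess risk. ∎
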